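# Proximal parameters for which the optimal step length preserves the proximal point limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The approximate proximal-extragradient method of He, Yang and Yuan replaces the unit step of Solodov and Svaiter by an optimal step length. We study the distance between its limit and the limit of the exact proximal point algorithm with the same parameters. This error is measured relative to the initial distance from the solution set, in the worst case over monotone Lipschitz variational inequalities of all dimensions. For relaxation factor one and parameters bounded away from zero, we characterize the parameter sequences for which the error vanishes with the tolerance $\nu$. For each $0<\beta\le 1/4$ we also characterize those for which it is $O(\nu^\beta)$, and each such order is exact for some sequence. For nondecreasing parameters the error is either $O(\nu^{1/4})$ or bounded below by an absolute constant. The second case occurs with arbitrarily slow unbounded growth. A feedback adjustment of the parameters restores the bound $O(\nu^{1/4})$ for every sequence.

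*Keywords:* Monotone variational inequality; Inexact proximal point algorithm; Optimal step length; Solution selection; Lower bound

## 1. Introduction

Given a closed convex set $C\subset\mathbb R^n$ and a monotone mapping $F$, consider the problem of finding $x^*\in C$ with

$$(x-x^*)^TF(x^*)\ge0,\qquad\forall x\in C.\tag{1.1}$$

Its solutions are the zeros of $T=F+N_C$, where $N_C$ is the normal cone. Write $J_s=(I+sT)^{-1}$. For parameters $\lambda_k\ge\lambda_{\min}>0$, the proximal point algorithm (PPA)

$$z^0=x^0,\qquad z^{k+1}=J_{\lambda_k}z^k\tag{1.2}$$

converges to a solution [10], which we denote by $z(\lambda)$.

Solodov and Svaiter [12] allowed a fixed relative tolerance $\nu$ in the subproblems. He, Yang and Yuan [5] relaxed their criterion and chose the step length that maximizes a guaranteed profit. They proved convergence to *some* solution. When (1.1) has many solutions, a natural strengthening would be that a small tolerance keeps the limit close to $z(\lambda)$. This holds for the unit step, whatever the parameters (Section 5). We determine when it holds uniformly for the optimal step.

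Complexity results such as [4,7] bound residuals or gaps, which do not distinguish between solutions. The closest earlier work compares proximal sequences with different parameters. Kobayashi's inequality [6] (see [9, Proposition 14]) has a right-hand side that diverges with the iteration count. Rulla [11] and Nochetto, Savaré and Verdi [8] estimate the discretization error of the implicit Euler scheme. We use their device of piecewise linear interpolation. Our question needs a bound that holds for all time and vanishes as the two parameter sequences approach each other.

Theorem 3.1 gives necessary and sufficient conditions in terms of one explicit function of the parameters. It concerns the optimal step itself, that is, relaxation factor one; other factors are not treated. All bounds are uniform over problems. The examples in the lower bounds depend on $\nu$, and their dimensions and Lipschitz constants are unrestricted.

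Throughout, $F$ is monotone and Lipschitz continuous on $C$, the solution set $C^*$ is nonempty, $x^0\in C$ and $R=\operatorname{dist}(x^0,C^*)>0$. We write $f\lesssim g$ when $f\le cg$ for an absolute constant $c$.

## 2. Preliminaries and motivation

We use two standard properties of (1.2); see [2] or [9, Lemmas 11 and 12]. For $v_k=(z^k-z^{k+1})/\lambda_k\in T(z^{k+1})$,

$$\|v_{k+1}\|\le\|v_k\|,\qquad\sum_k\lambda_k^2\|v_k\|^2\le R^2.\tag{2.1}$$

Also, the distance from $z^k$ to any solution is nonincreasing.

The method of [5] chooses $y^k\in C$ and forms

$$\tilde y^k=P_C[x^k-\lambda_kF(y^k)],\qquad a^k=x^k-y^k,\qquad b^k=x^k-\tilde y^k,$$

$$\Delta_k=2(b^k-a^k)^T(\lambda_kF(y^k)-a^k)-\|b^k-a^k\|^2.$$

With $0<\nu<1$, it requires

$$\Delta_k\le\nu(\|a^k\|^2+\|b^k\|^2)\tag{2.2}$$

and sets $x^{k+1}=P_C[x^k-\alpha_kb^k]$. By [5, Theorem 3.1 and (3.14)], for $\alpha_k>0$ and $x^*\in C^*$,

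$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\Psi_k(\alpha_k),\tag{2.3}$$

where

$$\Psi_k(\alpha)=\alpha(\|a^k\|^2+\|b^k\|^2-\Delta_k)-\alpha^2\|b^k\|^2 .$$

The optimal step $\alpha_k^*$ maximizes $\Psi_k$. With $\alpha_k=\alpha_k^*$, the iterates converge to some $x^\infty\in C^*$ [5, Theorem 3.2].

Nonuniqueness occurs even in the traffic example of [5, Table 4]. Adding a small multiple of $(1,-1,-1,1)$ to the flows on paths $1,3,4,6$ changes no link flow and no demand. This suggests studying, for a fixed sequence $\{\lambda_k\}$,

$$E(\nu)=\sup\frac{\|x^\infty-z(\lambda)\|}{R}.\tag{2.4}$$

The supremum is over all $n,C,F,x^0$ and all runs satisfying (2.2) with $\alpha_k=\alpha_k^*$. Both limits are within $R$ of $P_{C^*}(x^0)$, so $E(\nu)\le2$.

Put $n^k=b^k-\lambda_kF(y^k)\in N_C(\tilde y^k)$ and $\eta_k=(n^k)^T(\tilde y^k-y^k)\ge0$. Then

$$\Delta_k=\|a^k-b^k\|^2+2\eta_k,\qquad\Psi_k(\alpha)=\|a^k\|^2-\|a^k-\alpha b^k\|^2-2\alpha\eta_k.\tag{2.5}$$

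If $b^k=0$, then (2.2) forces $a^k=0$ and $x^k\in C^*$, and we set $\alpha_k^*=1$.

**Lemma 2.1.** *If $\nu\le1/16$ and $\vartheta=1+2\sqrt\nu$, then $1/\vartheta\le\alpha_k^*\le\vartheta$.*

**Proof.** Let $r=\|a^k\|/\|b^k\|$. By (2.2) and (2.5),

$$\tfrac12(1-\nu)(1+r^2)\le\alpha_k^*\le r.$$

Hence $r$ lies between the roots $1/r_+$ and $r_+$ of $(1-\nu)(1+r^2)=2r$, and so does $\alpha_k^*$. Finally, $r_+=(1+\sqrt{2\nu-\nu^2})/(1-\nu)\le\vartheta$. □

The next lemma shows that a run follows an exact PPA whose parameters have been multiplied by the step lengths.

**Lemma 2.2.** *Let $\alpha_k>0$, and let $\bar z^k$ be the PPA from $x^0$ with parameters $\mu_k=\alpha_k\lambda_k$. Then*

$$\|x^k-\bar z^k\|^2\le\sum_{i<k}\bigl(\|a^i\|^2-\Psi_i(\alpha_i)\bigr).\tag{2.6}$$

*If $\alpha_k=\alpha_k^*$ and $\nu\le1/16$, then $\|x^\infty-z(\mu)\|^2\le3\nu R^2$.*

**Proof.** Put $w=\alpha_kb^k-(\bar z^k-\bar z^{k+1})$. Monotonicity of $F$ and the normal cone inequalities give

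$$w^T(y^k-\bar z^{k+1})\ge\alpha_k(n^k)^T(y^k-\bar z^{k+1})\ge-\alpha_k\eta_k.$$

Let $r=x^k-\bar z^k-w=(y^k-\bar z^{k+1})+(a^k-\alpha_kb^k)$. Since $\bar z^{k+1}\in C$,

$$\begin{aligned}\|x^{k+1}-\bar z^{k+1}\|^2\le\|r\|^2&=\|x^k-\bar z^k\|^2-2w^Tr-\|w\|^2\\&\le\|x^k-\bar z^k\|^2+2\alpha_k\eta_k+\|a^k-\alpha_kb^k\|^2.\end{aligned}$$

Now (2.6) follows from (2.5). By (2.2), $\Psi_k(\alpha_k^*)\ge(1-\nu)^2\|a^k\|^2$, and by (2.3) the profits sum to at most $R^2$. Thus the right side of (2.6) is at most $((1-\nu)^{-2}-1)R^2\le3\nu R^2$. □

For the converse, let $D(\delta)$ be the supremum of $\|z(\lambda)-z(\mu)\|/R$ over the same problems and all sequences with $(1-\delta)\lambda_k\le\mu_k\le\lambda_k$.

**Lemma 2.3.** *For $0<\delta\le1/2$ we have $D(\delta)\le E(\delta^2)$.*

**Proof.** First let $C=\mathbb R^n$, and choose $y^k=J_{\mu_k}x^k$. Then $a^k=\mu_kF(y^k)$, $b^k=\lambda_kF(y^k)$ and $\Delta_k\le\delta^2\|b^k\|^2$. Moreover, $\alpha_k^*=\mu_k/\lambda_k$ when $b^k\ne0$, and $x^{k+1}=y^k$. So the PPA with parameters $\mu$ is an admissible run.

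In general, replace $T$ by its Yosida approximation $(I-J_\epsilon)/\epsilon$. This mapping is monotone and Lipschitz on $\mathbb R^n$, has the same zeros, and has resolvents converging pointwise to those of $T$ as $\epsilon\to0$ [1, Chapter 23]. Thus, for either parameter sequence, each iterate $z_\epsilon^k$ tends to $z^k$. Since $\|z_\epsilon^\infty-z^\infty\|\le\|z_\epsilon^k-z^\infty\|$ for every $k$, the limits converge as well. □

## 3. Main results

Set

$$t_k=\sum_{i<k}\lambda_i,\qquad\tau_k=\sum_{i<k}\lambda_i^2,\qquad\sigma_k=\sqrt{\tau_k},\qquad l_k=\min\{\lambda_k,\sigma_k\}.$$

The steps $[t_k,t_{k+1}]$ cut any interval $U\subset[0,\infty)$ into *pieces*. Let $V(U)$ be the sum of their squared lengths, and define

$$\omega(\delta)^2=\sup_{t>0}\frac{V([(1-\delta)t,t])}{V([0,t])}\quad(0<\delta\le1),\qquad\kappa=\sup_{k\ge1}\frac{l_kt_k}{\tau_k}.\tag{3.1}$$

For a PPA moving at constant speed, $\omega(\delta)^2$ measures the largest share of the sum in (2.1) that can accrue in the last fraction $\delta$ of the elapsed time.

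**Theorem 3.1.** *Let $\lambda_k\ge\lambda_{\min}>0$, and let $E(\nu)$ be the worst-case error (2.4) of the optimal step. The limits below are taken as $\nu,\delta\to0$.*

(a) *$E(\nu)\to0$ if and only if $\omega(\delta)\to0$.*

(b) *For $0<\beta\le1/4$, $E(\nu)=O(\nu^\beta)$ if and only if $\omega(\delta)=O(\delta^{2\beta})$. For $\beta=1/4$ this is equivalent to $\kappa<\infty$.*

(c) *If $\{\lambda_k\}$ is nondecreasing and $\kappa=\infty$, then $E(\nu)\ge c_0$ for every $\nu\in(0,1)$, where $c_0>0$ is absolute.*

We prove sufficiency here and complete the proof in Section 4. The tool is a comparison that is uniform in time.

**Lemma 3.1.** *Let $0<\varepsilon\le1/4$ and $\bar t_k=\sum_{i<k}\mu_i$. Suppose that for all $k$,*

$$|\mu_k-\lambda_k|\le\varepsilon\lambda_k,\qquad l_k\min\{l_k,|\bar t_k-t_k|\}\le\varepsilon\tau_k,\tag{3.2}$$

*and that*

$$\tau_j-\tau_k\le\varepsilon\tau_j\quad\text{whenever }k\le j\text{ and either }\bar t_j<t_k\text{ or }t_j<\bar t_k.\tag{3.3}$$

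*Then $\|z(\lambda)-z(\mu)\|^2\lesssim\varepsilon R^2$.*

**Proof.** For $t\in[t_k,t_{k+1})$ put $s(t)=t_{k+1}-t$, $v(t)=v_k$ and $Z(t)=z^{k+1}+s(t)v_k$. Define $\bar s,\bar v,\bar Z$ from $\mu$ in the same way. By monotonicity of $T$, almost everywhere,

$$\frac d{dt}\|Z-\bar Z\|^2\le-2(v-\bar v)^T(sv-\bar s\bar v).$$

Call $j$ *long* if $\lambda_j\ge\sigma_j$; in particular, $0$ is long. Let $r=s$, except that $r=0$ on $[t_j,t_{j+1})\cap[0,\bar t_j)$ for long $j$. Let $\bar r=\bar s$, except that $\bar r=0$ on $[\bar t_j,\bar t_{j+1})\cap[0,t_j)$ for long $j$. Using $2\|v\|\|\bar v\|\le\|v\|^2+\|\bar v\|^2$, we obtain

$$\frac d{dt}\|Z-\bar Z\|^2\le(\bar r-s)\|v\|^2+(r-\bar s)\|\bar v\|^2+2(s-r+\bar s-\bar r)\|v\|\|\bar v\|.\tag{3.4}$$

We first show that, with an absolute constant $c$,

$$\int_0^{t_k}\bar r\le(1+c\varepsilon)\frac{\tau_k}2=(1+c\varepsilon)\int_0^{t_k}s\qquad(k\ge1).\tag{3.5}$$

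Let $j$ be the last index with $\bar t_j<t_k$. If $j<k$, the integral is at most $\frac12\sum_{i<k}\mu_i^2$. If $j\ge k$, the steps before $j$ contribute at most $(1+\varepsilon)^2\tau_j/2$. Step $j$ contributes nothing if it is long. Otherwise it contributes at most

$$\mu_j\min\{\mu_j,t_j-\bar t_j\}\le(1+\varepsilon)^2\varepsilon\tau_j.$$

Since $\tau_j\le\tau_k/(1-\varepsilon)$ by (3.3), we get (3.5).

The same argument, with $j$ the last index such that $t_j<\bar t_k$, gives $\int_0^{\bar t_k}r\le(1+c\varepsilon)\int_0^{\bar t_k}\bar s$. The speeds are nonincreasing, so summation by parts and (2.1) yield

$$\int_0^\infty(\bar r-s)\|v\|^2+\int_0^\infty(r-\bar s)\|\bar v\|^2\le c\varepsilon R^2.$$

For the last term of (3.4), take a long $j$ with $\bar t_j<t_j$. By (3.2), $t_j-\bar t_j\le\varepsilon\sigma_j$. Choose $i<j$ with $\bar t_j\in[t_i,t_{i+1})$. Then (3.3) gives $\tau_j<2\tau_{i+1}$. A long step at least doubles $\tau$, so the last long index $j'<j$ satisfies $j'\le i$. Consequently

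$$\tau_j\|v_i\|^2\le2\tau_{i+1}\|v_i\|^2\le4\sum_{m=j'}^{i}\lambda_m^2\|v_m\|^2.$$

These ranges of summation are disjoint for different $j$. Hence, by the Cauchy–Schwarz inequality,

$$\int_0^\infty(\bar s-\bar r)\|v\|\|\bar v\|\le\sum_j\mu_j\|\bar v_j\|\cdot\varepsilon\sigma_j\|v_{i(j)}\|\le2\varepsilon R^2.$$

For the term with $s-r$, choose $i$ by $t_j\in[\bar t_i,\bar t_{i+1})$ and use $\lambda_m\le2\mu_m$. The same computation gives $4\varepsilon R^2$. Integrating (3.4) completes the proof. □

Define

$$\bar\omega(\delta)^2=\sup_{0<\delta'\le1}\min\{1,\delta/\delta'\}\,\omega(\delta')^2.$$

Since $\omega(1)=1$, we have $\bar\omega(\delta)^2\ge\delta$ for $\delta\le1$.

**Theorem 3.2.** *For every sequence $\lambda_k\ge\lambda_{\min}>0$, we have $E(\nu)\lesssim\bar\omega(\sqrt\nu)$.*

**Proof.** Put $\delta=2\sqrt\nu$ and $\varepsilon=2\bar\omega(\delta)^2\le4\bar\omega(\sqrt\nu)^2$. Since $E\le2$, we may assume $\nu\le1/16$ and $\varepsilon\le1/4$. By Lemma 2.1, $\mu_k=\alpha_k^*\lambda_k$ satisfies $|\mu_k-\lambda_k|\le\delta\lambda_k$.

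For $k\ge1$, taking $t=t_k+l_k$ in (3.1) gives $\omega(l_k/t_k)^2\ge l_k^2/(2\tau_k)$. Therefore $l_k\min\{l_k,\delta t_k\}\le\varepsilon\tau_k$, which proves (3.2). Either alternative in (3.3) implies $t_k\ge(1-\delta)t_j$, so $\tau_j-\tau_k\le\omega(\delta)^2\tau_j$. Now apply Lemmas 2.2 and 3.1. □

We have $\bar\omega(\delta)^2\le\omega(\sqrt\delta)^2+\sqrt\delta$. Also, a bound $\omega(\delta)^2\le M\delta^b$ with $b\le1$ passes to $\bar\omega$. This proves sufficiency of the conditions on $\omega$ in Theorem 3.1.

## 4. Lower bounds

By Lemma 2.3, it suffices to bound $D$ from below. We use linear mappings on polyhedra. After rescaling $F$ and the parameters, we may assume $\lambda_k\ge1$.

The building block is a delay line. The connection between iterations of the shift and sums of independent random variables is classical; see, e.g., [3]. For positive integers $W,L$, index the coordinates of $\mathbb R^{L+W}$ from $0$. Let $S$ shift each coordinate to the next, discarding the last, and put

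$$A=I-S,\qquad e=W^{-1/2}\mathbf 1_{[0,W)},\qquad g=W^{-1/2}\mathbf 1_{[L,L+W)}.$$

The matrix $A$ is monotone. Its resolvent

$$(I+sA)^{-1}=\frac1{1+s}\sum_{j\ge0}\Bigl(\frac s{1+s}\Bigr)^jS^j$$

is lower triangular, entrywise nonnegative and nonexpansive.

For a finite list $\mathbf s$ of positive numbers, let $X$ be a sum of independent geometric variables on $\{0,1,\dots\}$ with means $s_i$. Its mean is $m=\sum s_i$ and its variance is $\varsigma^2=\sum(s_i+s_i^2)$. The *response* to $\mathbf s$ is

$$\xi(\mathbf s)=g^T\prod_i(I+s_iA)^{-1}e=\mathbb E\,h(X),\qquad h(x)=\Bigl(1-\frac{|x-L|}W\Bigr)_+.$$

It satisfies

$$|\xi(\mathbf s)-h(m)|\le\varsigma/W,\qquad\xi(\mathbf s)^2\le W/(2\varsigma).\tag{4.1}$$

The first bound holds because $h$ is $1/W$-Lipschitz. For the second, the characteristic function $\varphi$ of $X$ satisfies $|\varphi(x)|^2\le(1+4\varsigma^2\sin^2(x/2))^{-1}$. Since $|\hat e|^2\le W$, Parseval's identity gives $\xi^2\le W/\sqrt{1+4\varsigma^2}$.

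**Lemma 4.1.** *Let $t>0$, $J\ge1$, $W\ge64\sigma_J$ and $L=\lceil t+W/2\rceil$. Consider lists $(s_0,\dots,s_{k-1})$ with $k\le J$ and $0<s_i\le\lambda_i$. Call such a list central if $|m-t|\le W/4$.*

(i) *A central list has $|\xi-\frac12-\frac{m-t}W|\le\frac3{64}$. If $m<t-W/4$, then $\xi\le\frac{18}{64}$.*

(ii) *Suppose one central list arises from another by appending or enlarging entries, and the sum increases by $\ell$. Then the response increases by an amount in $[\ell/(2W),\ell/W]$.*

(iii) *If $|m-t|\le W/8$, no initial segment of the list has a larger response than the list itself.*

**Proof.** These lists have $\varsigma\le2\sigma_J\le W/32$, even if one index is used twice. Since $W\ge64$, part (i) follows from (4.1).

Put $\dot\xi(\mathbf s)=\mathbb E[h(X+1)-h(X)]=-g^TA\prod_i(I+s_iA)^{-1}e$. The resolvent identities give

$$\xi(\mathbf s,r)-\xi(\mathbf s)=r\,\dot\xi(\mathbf s,r),\qquad\xi(\mathbf s,r)-\xi(\mathbf s,r')=(r-r')\,\dot\xi(\mathbf s,r,r').$$

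To prove (ii), change one entry at a time. Every list on a right-hand side has mean within $W/4+W/64$ of $t$. By Chebyshev's inequality, $|X-t|<W/2$ with probability at least $3/4$. On this event $h(X+1)-h(X)=1/W$, and the absolute value of this difference never exceeds $1/W$. Hence $1/(2W)\le\dot\xi\le1/W$, proving (ii). Part (iii) follows from (i) and (ii). □

Below, $\xi_k$ and $\bar\xi_k$ are the responses to the first $k$ entries of $\lambda$ and $\mu$. We will take $t=t_K$ and a threshold $\xi^*=\xi_K-d$ with $0<d\le1/64$. Thus

$$\tfrac{28}{64}\le\xi^*\le\tfrac{35}{64}.\tag{4.2}$$

A PPA step on a polyhedron subtracts nonnegative multiples of the active constraint normals and then applies the resolvent of $F$. If a step computed without some constraint satisfies that constraint, it is the true step, with the corresponding multiplier zero. If $u^0=e$ and the multiples of $g$ subtracted before index $k$ total $\rho$, then

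$$\xi_k-\rho\le g^Tu^k\le\xi_k,\tag{4.3}$$

and likewise for $\mu$. In both examples the origin is a solution and the starting point has norm one, so $R\le1$.

The first example uses a single step, which lets a delayed run jump over a facet.

**Proposition 4.1.** *For $K\ge1$ and $0<\delta\le1/2$,*

$$D(\delta)\gtrsim\min\{\delta t_K,\lambda_K,\sigma_K\}/\sigma_K.$$

**Proof.** Put $\ell=\min\{\delta t_K,\lambda_K,\sigma_K\}/12$. Let $\mu_i=(1-\ell/t_K)\lambda_i$ for $i<K$, and $\mu_i=\lambda_i$ otherwise. Use Lemma 4.1 with $t=t_K$ and $W=\lceil64\sigma_J\rceil$, where $J=K+1$ if $\lambda_K\le200\sigma_K$ and $J=K$ otherwise. Then $W\lesssim\sigma_K$. With $d=\ell/(2W)$, we have $\xi^*-d\le\bar\xi_K\le\xi^*$.

Let $F(u,p,q)=(Au,0,0)$ and $x^0=(e,0,0)$. Define $C$ by

$$g^Tu-\xi^*\le p,\qquad4(g^Tu-\xi^*-d)\le p+q.$$

The first multiplier increases $p$. The second increases $p$ and $q$ equally. Hence $p-q$ never decreases.

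In the $\lambda$-run, (4.3) and Lemma 4.1(iii) allow us to drop the second constraint up to index $K$. Then $q^K=0$ and

$$\xi^*+d-p^K\le g^Tu^K\le\xi^*+p^K.$$

So its limit has $p-q\ge d/2$.

The $\mu$-run coincides with the unconstrained run up to index $K$. If $\lambda_K>200\sigma_K$, then (4.1) gives $\bar\xi_k\le\sqrt{65/400}<\xi^*$ for all $k>K$. In this case $p=q=0$ forever.

Otherwise, Lemma 4.1(ii) gives $\bar\xi_{K+1}\ge\xi^*+10d$. Drop the first constraint from step $K$ on, so that $p=q$. By (4.3), $2p^{K+1}\ge4(9d-4p^{K+1})$. Thus $p\ge2d$ from index $K+1$ on. The second constraint now gives $g^Tu-\xi^*\le d+p/2\le p$, which justifies dropping the first.

In both cases the $\mu$-limit has $p=q$. The two limits are therefore at least $d/(2\sqrt2)$ apart. □

A window may have large $V$ although none of its steps is significant alone. To exploit this, we let the first line inject a short pulse into a second line. The pulse survives a stretch of small steps, but it is dispersed by a stretch of larger ones.

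**Proposition 4.2.** *Let $B=2^{11}$, $1\le K'<K''$, $Q=\tau_{K''}-\tau_{K'}$, $\theta\ge t_{K''}-t_{K'}$ and $0<\delta\le1/8$. Suppose that $[(1-\delta)t_{K'},t_{K'}]$ contains an interval $U$ of length $4\theta$ with $V(U)\le Q/B^4$. Then*

$$D(4\delta)\gtrsim\sqrt{Q/\tau_{K''}}.$$

**Proof.** We have $\sqrt Q\le\theta$, and every piece of $U$ has length at most $\sqrt Q/B^2$. So $U$ contains a whole step, whence $\sqrt Q\ge B^2$. Put $w=\lceil\sqrt Q/B\rceil$. Then

$$w\le2\sqrt Q/B\le2\theta/B,\qquad V(U)\le w^2/B^2.$$

Choose $K$ so that $t_K\in U$ is at distance between $\theta/2$ and $\theta$ from the left end of $U$. For the first line, use Lemma 4.1 with $t=t_K$, $J=K''$ and $W=\lceil64\sigma_{K''}\rceil$. Set $d=w/(32W)$. The second line has width $w$ and $L_2=\lceil2\theta\rceil$. Denote its matrix, vectors and response by $A_2,e_2,g_2,\xi^{(2)}$.

Let $F(u,v,p,q)=(Au,A_2v,0,0)$ and $x^0=(e,0,0,0)$. Define $C$ by

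$$g^Tu-\xi^*\le p+e_2^Tv,\qquad4(g^Tu-\xi^*-d)\le p,\qquad g_2^Tv-d/12\le q.$$

Call the three multipliers at step $k$ respectively $m_k,m_k',m_k''$. Thus $p$ increases by $m_k+m_k'$ and $q$ increases by $m_k''$. The vector $m_ke_2-m_k''g_2$ is added to $v$ before the resolvent is applied. Since $L_2\ge w$ and the resolvents are lower triangular, $0\le e_2^Tv\le p$.

If $m_k>0$, the first two constraints give $p\le g^Tu-\xi^*\le d+p/4$ at index $k+1$. Hence in either run

$$m_k>0\ \Longrightarrow\ p^{k+1}\le4d/3,\qquad\text{and so}\quad\sum_km_k\le4d/3.\tag{4.4}$$

*The $\lambda$-run.* The second constraint can be dropped up to index $K$. Then $\xi^*+d-p^K\le g^Tu^K\le\xi^*+2p^K$, so $\sum_{k<K}m_k\ge d/3$.

If $k<K$ and $m_k>0$, then $\xi_{k+1}>\xi^*$. Lemma 4.1 gives $t_K-t_{k+1}<2dW=w/16$. This step therefore lies in $U$, and $t_K-t_k\le w/8$.

Let $j$ be the first index with $t_j\ge t_K+L_2$; then $t_j\in U$. For each $k$ as above, the list $(\lambda_k,\dots,\lambda_{j-1})$ has sum in $[L_2,L_2+w/4]$ and $\varsigma\le w/4$. By (4.1), its response $\xi^{(2)}$ is at least $1/2$. All other injections contribute nonnegatively, so $g_2^Tv^j\ge d/6-q^j$. The third constraint yields $q^j\ge d/24$, and $q$ never decreases.

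*Choice of $\mu$.* Put $G=t_{K'}-t_K$, so that $dW\le G\le\delta t_{K'}$. Let $\mu_i=(1-\ell/t_{K'})\lambda_i$ for $i<K'$, and $\mu_i=\lambda_i$ otherwise. Let $\ell$ range from

$$\ell_0=\max\{0,G-W/8\}\quad\text{to}\quad\ell_1=\min\{4G,G+W/8\}.$$

The sum of the first $K'$ entries then stays within $W/8$ of $t_K$.

At $\ell_0$ we have $\bar\xi_{K'}\ge\xi^*$. This follows from Lemma 4.1(ii) if $\ell_0=0$, and from (i) and (4.2) otherwise. At $\ell_1$ we have $\bar\xi_{K'}\le\xi^*$. If $\ell_1=G+W/8$, this again follows from (i) and (4.2). If $\ell_1=4G$, part (ii) gives

$$\bar\xi_{K'}\le\xi^*+d+G/W-2G/W\le\xi^*.$$

By continuity we can choose $\ell$ with $\bar\xi_{K'}=\xi^*$. Since $\ell\le4G$, we have $\mu_i\ge(1-4\delta)\lambda_i$.

*The $\mu$-run.* Up to index $K'$ it coincides with the unconstrained run. Drop the third constraint; (4.4) remains valid.

Let $j_0\le K''$ be the first index with $t_{j_0}\ge t_{K'}+w/2$. Lemma 4.1(ii) gives $\bar\xi_{j_0}\ge\xi^*+8d$. By (4.3) and the second constraint, $p^{j_0}\ge4(7d-4p^{j_0})$, so $p^{j_0}>4d/3$. Thus $m_k>0$ only for $K'\le k<j_0$. For such $k$ we have $\tau_k-\tau_{K'}\le w^2/4$.

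We claim that $\xi^{(2)}(\lambda_k,\dots,\lambda_{j-1})\le1/16$ for these $k$ and all $j>k$. If the list has $\varsigma\ge128w$, this follows from (4.1). That covers every $j\ge K''$, since then

$$\varsigma^2\ge Q-w^2/4\ge(B^2-1)w^2/4.$$

In the remaining case the mean is at most $\theta$ and $\varsigma<128w\le\theta/8$. The response is at most $\Pr(X>3\theta/2)$, which is at most $1/16$ by Chebyshev's inequality.

By (4.4), $g_2^Tv^j\le d/12$ for all $j$. So the dropped constraint holds and $q\equiv0$. The two limits are at least $d/24\gtrsim\sqrt Q/\sigma_{K''}$ apart. □

The two examples combine into a recursive bound on $\omega$.

**Proposition 4.3.** *There is an absolute constant $c_1$ such that, for integers $N\ge1$ and $0<\delta\le1/(40N)$,*

$$\omega(\delta)^2\le c_1\bigl(\delta^2+D(20N\delta)^2\bigr)+\frac{B^4}N\,\omega(5N\delta)^2.\tag{4.5}$$

**Proof.** Fix $t>0$. The window $[(1-\delta)t,t]$ consists of whole steps and at most two other pieces. For a piece of length $l$ in step $k$, put $r=\min\{t,t_{k+1}\}-t_k$. Then

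$$l\le r,\qquad t\le2(t_k+r),\qquad V([0,t])\ge\tau_k+r^2.\tag{4.6}$$

If $r\ge t_k$, then $l\le\delta t\le4\delta r$, so $l^2/V([0,t])\le16\delta^2$. Otherwise $k\ge1$ and $l\le4\delta t_k$, so

$$\frac{l}{\sqrt{V([0,t])}}\le\frac{\min\{4\delta t_k,\lambda_k,\sigma_k\}}{\sigma_k}\lesssim D(\delta)$$

by Proposition 4.1. This accounts for the two partial steps.

Let the whole steps, if any, be $K',\dots,K''-1$. Put $Q=\tau_{K''}-\tau_{K'}$ and $\theta=\delta t$. The interval $[(1-5N\delta)t_{K'},t_{K'}]$ contains $N$ nonoverlapping intervals of length $4\theta$. Since $V$ is superadditive, one of them satisfies

$$V(U)\le\omega(5N\delta)^2\tau_{K'}/N.$$

If the right side is at most $Q/B^4$, Proposition 4.2 gives $Q/V([0,t])\lesssim D(20N\delta)^2$. Otherwise $Q/V([0,t])\le B^4\omega(5N\delta)^2/N$. Adding these contributions proves (4.5). □

**Proof of Theorem 3.1.** (a) If $E(\nu)\to0$, then $D(\delta)\to0$. By (4.5), $\limsup_{\delta\to0}\omega(\delta)^2\le B^4/N$ for every $N$. Hence $\omega(\delta)\to0$.

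(b) Let $b=4\beta$ and suppose $E(\nu)=O(\nu^\beta)$. Then $D(\delta)^2\le M\delta^b$ on $(0,1/2]$ for some $M$.

If $b<1$, choose $N$ with $B^4(5N)^b/N\le1/2$. By (4.5), the function $f(\delta)=\omega(\delta)^2/\delta^b$ satisfies

$$f(\delta)\le M_1+\tfrac12f(5N\delta)\qquad\text{for }\delta\le1/(40N),$$

with some constant $M_1$. It is bounded for larger $\delta$, so iteration shows that it is bounded everywhere.

If $b=1$, apply Proposition 4.1 with $\delta=l_k/(2t_k)$. This gives $l_k^2/\tau_k\lesssim Ml_k/t_k$, so $\kappa<\infty$.

Conversely, suppose $\kappa<\infty$ and $\delta\le1/2$, and use the notation of (4.6) for any piece of the window. If $r\le\sigma_k$, then $rt_k\le\kappa\tau_k$. If $r>\sigma_k$, then $t_k\le\kappa\sigma_k$ and $rt_k\le\kappa r^2$. Hence $lt\le2(\kappa+1)V([0,t])$. Multiplying by $l/t$ and summing over the pieces gives $\omega(\delta)^2\le2(\kappa+1)\delta$. Together with Theorem 3.2, this proves (b).

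(c) Given $\delta$, choose $k$ such that $\theta=\tau_k/l_k\le\delta t_k$. Note that $\theta\ge l_k$. Since the parameters are nondecreasing, pieces of length at least $l_k$ cover at least half of $[t_k,t_k+\theta]$. So this interval has $V\ge\tau_k/2$, and $\omega(\delta)^2\ge1/3$.

Take $N=6B^4$ in (4.5) and let $\delta\to0$. Since $D$ is nondecreasing, we obtain $D^2\ge1/(6c_1)$ on $(0,1/2]$. Lemma 2.3 and the monotonicity of $E$ finish the proof. □

## 5. Relation to Solodov–Svaiter's method

The method of [12] takes $\alpha_k=1$ and requires $\Delta_k\le\nu\|a^k\|^2$. In this case

$$\|a^k\|^2-\Psi_k(1)=\Delta_k\le\frac\nu{1-\nu}\Psi_k(1).$$

By (2.3) and (2.6), for every parameter sequence,

$$\|x^\infty-z(\lambda)\|\le\sqrt{\frac\nu{1-\nu}}\;R.\tag{5.1}$$

The runs in Lemma 2.3 also satisfy this stricter criterion, with tolerance $4\delta^2$. Thus the losses in Theorem 3.1 come from the step length, and they remain if the relaxation of the criterion is undone.

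The cause is that the effective time $\sum_{i<k}\alpha_i^*\lambda_i$ drifts away from $t_k$. This can be corrected while still taking the optimal step at every iteration.

**Theorem 5.1.** *Let $\lambda_k\ge\lambda_{\min}>0$, $\nu\le1/16$ and $\vartheta=1+2\sqrt\nu$. Run the method with the optimal step and the parameters*

$$\hat\lambda_k=\begin{cases}\lambda_k/\vartheta,&\text{if }\sum_{i<k}\alpha_i^*\hat\lambda_i\ge t_k,\\ \vartheta\lambda_k,&\text{otherwise.}\end{cases}$$

*Then $\|x^\infty-z(\lambda)\|\lesssim\nu^{1/4}R$.*

**Proof.** Put $\mu_k=\alpha_k^*\hat\lambda_k$ and $\varepsilon=5\sqrt\nu\ge\vartheta^2-1$. We may assume $\varepsilon\le1/4$. By Lemma 2.1, $|\mu_k-\lambda_k|\le\varepsilon\lambda_k$, and $\mu_k-\lambda_k$ never has the same strict sign as $\bar t_k-t_k$. By induction,

$$|\bar t_k-t_k|\le\varepsilon\max_{i<k}\lambda_i\le\varepsilon\sigma_k\qquad(k\ge1).$$

This gives (3.2). Either alternative in (3.3) implies $t_j-t_k\le\varepsilon\sigma_j$, so $\tau_j-\tau_k\le\varepsilon^2\tau_j$. Now apply Lemma 3.1, and Lemma 2.2 with the parameters $\hat\lambda_k$. □

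## 6. Examples of proximal parameters

**Example 6.1.** Bounded parameters have $\kappa\le\sup\lambda_k/\inf\lambda_k$. Direct summation gives $\kappa<\infty$ also for $\lambda_k=(k+1)^r$ with $r>0$ and for $\lambda_k=\rho^k$ with $\rho>1$. In all these cases $E(\nu)=O(\nu^{1/4})$.

**Example 6.2.** Let $0\le r<1/2$. Put $\lambda_k=k^r$ when $k$ is a power of two, and $\lambda_k=1$ otherwise. With constants depending on $r$, we have $t_k\asymp\tau_k\asymp k$. For $t\ge1$ and $\delta\le1/2$,

$$V([(1-\delta)t,t])=O\bigl(\delta t+\min\{\delta t,t^r\}^2\bigr).$$

Hence $\omega(\delta)^2=O(\delta^{(1-2r)/(1-r)})$. Proposition 4.1, applied at a power of two $K\asymp\delta^{-1/(1-r)}$, gives the matching lower bound for $D(\delta)^2$. Therefore

$$E(\nu)\asymp\nu^{(1-2r)/(4(1-r))},$$

and every exponent in $(0,1/4]$ is attained.

**Example 6.3.** Let $H(k)\ge1$ be nondecreasing and unbounded, growing as slowly as desired. Choose $0=k_1<k_2<\cdots$ with $k_j\ge(j!)^2$ and $H(k_j)\ge j!$ for $j\ge2$. Put $\lambda_k=j!$ for $k_j\le k<k_{j+1}$.

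This sequence is nondecreasing and satisfies $\lambda_k\le H(k)$. At $k=k_j$ with $j\ge2$ we have $l_k=j!$ and $\tau_k\le(j-1)!\,t_k$. So $\kappa=\infty$, and $E(\nu)\ge c_0$ for every tolerance. No unbounded upper bound on the parameters can therefore ensure $E(\nu)\to0$, even though the unit step satisfies (5.1).

Finally, exponents above $1/4$ are impossible whenever $\lambda_k/t_k\to0$. To see this, put $\bar\lambda_k=\tau_k/t_k\ge\lambda_{\min}$. If $\lambda_k\le\bar\lambda_k/2$ for all large $k$, then

$$\bar\lambda_{k+1}\le\bar\lambda_k\Bigl(1-\frac{\lambda_k}{2t_{k+1}}\Bigr).$$

Since $\sum\lambda_k/t_{k+1}=\infty$, this would force $\bar\lambda_k\to0$, a contradiction. As $\sigma_k\ge\bar\lambda_k$, it follows that $l_kt_k/\tau_k\ge1/2$ infinitely often. Along these indices, Proposition 4.1 with $\delta=l_k/t_k\to0$ gives $E(\delta^2)\gtrsim\sqrt\delta$. For faster-growing sequences we make no claim about exponents above $1/4$.
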